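# The Nurminskii Finite-Difference Method for Strongly Quasiconvex Non-differentiable Functions: Last-Iterate Rates and Matching Lower Bounds in High Dimension

Claude

*Autonomous unpublished manuscript*

We study Nurminskii's method with two-point differences of exact function values along uniformly random directions. The objective is locally Lipschitz and strongly quasiconvex on $\mathbb R^n$.

For a sufficiently large prescribed number $N$ of iterations, explicit steps give the last iterate a mean squared error $O(n/N)$ and an expected optimality gap $O((n+\ell)\ell/N)$, where $\ell=\ln(N/n)$. Without a prescribed horizon, the gap is $O(n\ln^2k/k)$, in expectation and almost surely.

For large $n$ and $N$ at most $e^{\kappa n}$, with $\kappa>0$ an absolute constant, both fixed-horizon rates are the best possible for this method among nonincreasing steps and sufficiently small difference radii. In the same range, steps proportional to $1/k$ lose a power of $N/n$ in the gap.

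**MSC2020:** 90C56, 90C26, 65K05.

**Keywords:** strongly quasiconvex function, finite differences, last iterate, convergence rate, lower bound.

**Introduction.** Khachatryan and Hovhannisyan [1] applied Nurminskii's method with two-point differences to a locally Lipschitz, strongly quasiconvex function and obtained $\mathbb E\|x^k-x^*\|^2=O(k^{-1/2})$. Through the Lipschitz condition, this bounds the expected optimality gap by $O(k^{-1/4})$. Even a mean squared error $O(1/k)$ would give only $O(k^{-1/2})$ in this way.

We keep the method and the assumptions on the function, and change only the steps and radii. Let $\mu$ be the modulus, $L$ a Lipschitz constant on a level set, and $\ell=\ln(N/n)$. For a sufficiently large prescribed $N$, Theorem 2 gives

$$\mathbb E\|x^N-x^*\|^2=O\Big(\frac{nL^2}{\mu^2N}\Big),\qquad \mathbb Ef(x^N)-f(x^*)=O\Big(\frac{(n+\ell)\ell L^2}{\mu N}\Big).$$

Theorem 3 treats steps that do not depend on $N$. Theorem 4 shows that both bounds, including the logarithm, are sharp for this method when $n$ is large, $N\le e^{\kappa n}$, the steps are nonincreasing and the radii are small.

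The difficulty is that a quasiconvex function can be nearly flat at a high level, where the method makes little progress. We show that all even moments of the estimator decrease in the same proportion there. Consequently, no lower bound on the norms of the gradients is needed.

**Two-point Differences and Strong Quasiconvexity.** Finite-difference methods for Lipschitz functions go back to Gupal [3]. Convex problems were analysed by Nesterov and Spokoiny [4] and by Shamir [5], who bounded the second moment of the symmetric estimator by $O(nL^2)$. Ye [6] obtained a last-iterate gap of order $n/k$, up to logarithms, for smooth strongly convex functions.

For quasiconvex functions, normalized subgradient methods [7, 8] give rates in function value, but they use exact normals to the level sets. The closest work after [1] is that of Khachatryan and Lara [2]. Using exact, unnormalized subgradients of a regular function, they obtain $\|x^k-x^*\|^2=O(1/k)$ in the strongly quasiconvex case. For quasiconvex functions with subgradients bounded away from zero, they obtain a best-iterate gap $O(k^{-1/2})$. Their finite-difference method for smooth constrained problems has rate $O(k^{-1/4})$.

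Two of our tools are borrowed. Lemma 2 uses the rotation argument of Maurey and Pisier [9]. Lemma 4 uses a Moreau envelope with decreasing parameter, as do the convex last-iterate analyses [10, 11]; see also [12]. Here the parameter decreases at a random speed determined by the local size of the gradient.

We use the following notation:

- $B_r(x)$ is the closed ball of radius $r$ about $x$.
- $u$ and $v$ are uniform on $S^{n-1}$ and $B_1(0)$, respectively.
- $\|\xi\|_q=(\mathbb E\|\xi\|^q)^{1/q}$, and $\mathbb E[\xi;H]=\mathbb E[\xi\mathbf 1_H]$.
- $C$ is a sufficiently large absolute constant, which may vary.

**Definition.** A function $f:\mathbb R^n\to\mathbb R$ is *strongly quasiconvex with modulus* $\mu>0$ if

$$f(\lambda x+(1-\lambda)y)\le\max\{f(x),f(y)\}-\mu\lambda(1-\lambda)\|x-y\|^2$$

for all $x,y$ and $\lambda\in[0,1]$.

For example, split the variables as $x=(y,z)$ and put

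$$f_\varepsilon(x)=\max\{\|y\|,\min(\|x\|,\varepsilon)\}+\|x\|^2,\qquad\varepsilon>0.\tag{1}$$

Both $\|y\|+\|x\|^2$ and $\min(\|x\|,\varepsilon)+\|x\|^2$ satisfy the definition with $\mu=1$, so their maximum $f_\varepsilon$ does too. It is not convex on the subspace $y=0$.

From now on, $f$ is locally Lipschitz and strongly quasiconvex with modulus $\mu$. Its level sets are convex and compact, and it has a unique minimizer $x^*$ [13]. Write $f^*=f(x^*)$. Given $x^0$ and $c>0$, set

$$M=\{f\le f(x^0)+c\},\qquad Q=\{f\le f(x^0)+2c\},$$

and let $L$ be a Lipschitz constant of $f$ on $Q$. For $x,y\in Q$ with $f(y)\le f(x)$, letting $\lambda\to1$ in the definition gives $\mu\|x-y\|\le L$. Hence

$$\operatorname{diam}Q\le L/\mu,\qquad 2c\le\max_Qf-f^*\le L^2/\mu.\tag{2}$$

Moreover,

$$f(y)\le t\le f(x^0)+2c\quad\Longrightarrow\quad f\le t\ \text{ on }B_{(t-f(y))/L}(y).\tag{3}$$

Otherwise $f$ would take the value $t$ at distance less than $(t-f(y))/L$ from $y$, contradicting the Lipschitz condition on $Q$.

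The two-point estimator is

$$g(x,\alpha,u)=n\,\frac{f(x+\alpha u)-f(x-\alpha u)}{2\alpha}\,u.$$

Its mean is $\bar g=\mathbb Ef'(x+\alpha v)$, by the divergence theorem (see [1]). The gradient $f'$ exists almost everywhere.

**Nurminskii's Scheme for a Strongly Quasiconvex Non-differentiable Function: Convergence Rate.** Let $u_k$ be independent copies of $u$, and let $\mathcal F_k=\sigma(u_0,\dots,u_{k-1})$. For deterministic steps $\rho_k$ and radii $\alpha_k$, the scheme is

$$x^{k+1}=\begin{cases}x^k-\rho_k\,g(x^k,\alpha_k,u_k),&x^k\in M,\\ x^0,&x^k\notin M.\end{cases}\tag{4}$$

The result to be improved is the following.

**Theorem 1** [1]. *With suitable steps of order $1/k$ and radii $k^{-1/2}$, scheme (4) satisfies $\mathbb E\|x^k-x^*\|^2=O(k^{-1/2})$.*

We need two known first-order inequalities. The second goes back to [7]; see also [2].

**Proposition.** *If $f$ is differentiable at $z\in Q$ and $f(y)\le f(z)$, then*

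$$\langle f'(z),z-y\rangle\ge\max\Big\{\mu\|z-y\|^2,\ \frac{\|f'(z)\|}{L}\,(f(z)-f(y))\Big\}.$$

*Proof.* The first bound follows by differentiating the definition along the segment from $z$ to $y$. By (3), it applies to every point of $B_{(f(z)-f(y))/L}(y)$. Minimizing its left side over this ball gives the second bound. ∎

Our main results are the next two theorems.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that:*

*1) $f$ is locally Lipschitz and strongly quasiconvex with modulus $\mu$ on $\mathbb R^n$;*

*2) $N\ge20n$ and $CnL^2\ell^2/(\mu N)\le c$, where $\ell=\ln(N/n)$;*

*3) scheme (4) uses*

$$\rho_k=\frac{40}{\mu\,(N/\ell+\max\{k-N/2,0\})},\qquad0<\alpha_k\le nL\rho_k.$$

*Then*

$$\mathbb E\|x^N-x^*\|^2\le\frac{CnL^2}{\mu^2N},\qquad\mathbb Ef(x^N)-f^*\le\frac{C(n+\ell)\ell L^2}{\mu N}.$$

**Theorem 3.** *Let $f$ be as in Theorem 2, let $c>0$ be arbitrary, and let the positive radii satisfy $\alpha_k\le nL\rho_k$ for all large $k$. Then the following hold for all sufficiently large $k$.*

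*1) If $\rho_k=1/(\mu(k+1))$, then $\mathbb E\|x^k-x^*\|^2\le CnL^2/(\mu^2k)$.*

*2) If $\rho_k=16\ln(k+2)/(\mu(k+1))$, then, with probability at least $1-4k^{-2}$,*

$$\min_{j\le k}f(x^j)-f^*\le\frac{CnL^2\ln k}{\mu k},\qquad f(x^k)-f^*\le\frac{CnL^2\ln^2k}{\mu k}.$$

*The bounds in 2) also hold in expectation, and almost surely from some random index on.*

The choice $\alpha_k=(k+1)^{-2}$ is admissible in Theorem 3 and requires no knowledge of $L$.

The proofs rest on four lemmas. In the first three, $x\in M$ and the parameters satisfy

$$0<\alpha\le nL\rho\le c/L.\tag{5}$$

We write

$$g=g(x,\alpha,u),\qquad x^+=x-\rho g,\qquad\theta=\frac1L\,\mathbb E\|f'(x+\alpha v)\|.$$

By (3), $B_{nL\rho}(x)\subset Q$. Thus $\theta\le1$, $\|g\|\le nL$ and $x^+\in Q$. The Moreau envelope is

$$e_s(x)=\min_y\Big\{f(y)+\frac{\|x-y\|^2}{2s}\Big\},\qquad s>0.$$

**Lemma 1.** *The mean of the estimator has the following properties.*

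*a) $\langle\bar g,x-x^*\rangle\ge\mu\|x-x^*\|^2-L\alpha$.*

*b) If $f(y)\le f(x)-2L\alpha$, then*

$$\langle\bar g,x-y\rangle\ge\max\{\mu\|x-y\|^2,\ \theta(f(x)-f(y)-2L\alpha)\}.$$

*c) If $y$ attains the minimum in $e_s(x)$ and $d=\|x-y\|$, then $d\le2Ls$ and*

$$\langle\bar g,x-y\rangle\ge\theta\Big(\frac{d^2}{2s}-2L\alpha\Big).$$

*Proof.* Put $z=x+\alpha v$. For a), apply the Proposition to $z$ and $x^*$, and use $\mathbb E\|z-x^*\|^2\ge\|x-x^*\|^2$. For b), apply it to $z$ and $y+\alpha v$, noting that

$$f(z)-f(y+\alpha v)\ge f(x)-f(y)-2L\alpha\ge0.$$

In c), minimality gives $y\in M$ and $d^2/(2s)\le f(x)-f(y)\le Ld$. So $d\le2Ls$. If $d\le\alpha$, the remaining claim follows from $\langle\bar g,x-y\rangle\ge-\theta L\alpha$ and $d^2/(2s)\le L\alpha$.

If $d>\alpha$, minimality gives $f(z)\ge f(y)$. The Proposition then yields

$$\langle f'(z),x-y\rangle\ge\frac{\|f'(z)\|}{L}(f(z)-f(y)-L\alpha)\ge\frac{\|f'(z)\|}{L}\Big(\frac{d^2}{2s}-2L\alpha\Big).$$

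Take expectations. ∎

The next lemma puts the same factor $\theta$ in front of the noise.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that $\mathbb E\|g\|^2\le C_0\theta nL^2$ and*

$$\ln\mathbb E\exp(\langle a,g\rangle+b\|g\|^2)\le\langle a,\bar g\rangle+C_0\theta L^2(\|a\|^2+nb)\tag{6}$$

*whenever $a\in\mathbb R^n$, $b\ge0$ and $L\|a\|+nL^2b\le1/C_0$.*

*Proof.* The function $F(v)=(f(x+\alpha v)-f(x-\alpha v))/(2\alpha L)$ is odd and $1$-Lipschitz on $B_1(0)$. It satisfies $\mathbb E\|F'(v)\|^q\le\theta$ for $q\ge1$.

Choose a unit vector $w$ with $a=\|a\|w$, and put $t=\langle u,w\rangle$. Define

$$Z=\sqrt n\,|F(u)|=\frac{\|g\|}{\sqrt nL},\qquad Y=n|F(u)t|=\frac{|\langle g,w\rangle|}{L}.$$

We claim that, for even $q\ge2$,

$$\mathbb EZ^q\le\theta(6\sqrt q)^q,\qquad\mathbb EY^q\le\theta(12q)^q.\tag{7}$$

For $n=1$ this follows from $|F(\pm1)|\le\theta\le1$. Let $n\ge2$, and let $\Phi$ be a smooth odd function on the sphere, with tangential gradient $\nabla\Phi$.

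Take $u'$ uniform among the unit vectors orthogonal to $u$, and put $\gamma(\varphi)=u\cos\varphi+u'\sin\varphi$. Then

$$2\Phi(u)=-\int_0^\pi\langle\nabla\Phi(\gamma),\gamma'\rangle\,d\varphi,$$

and $(\gamma,\gamma')$ has the law of $(u,u')$. A coordinate of a uniform unit vector in $\mathbb R^{n-1}$ has $L^q$ norm at most $\sqrt{q/(n-1)}$. Therefore

$$\|\Phi\|_q\le3\sqrt{q/n}\,\|\nabla\Phi\|_q.$$

On the sphere, $-\Delta t=(n-1)t$ and $\|\nabla t\|\le1$. Integration by parts against $\Phi^qt^{q-1}$ gives

$$(n-1)\mathbb E(\Phi t)^q\le q\,\mathbb E\big[|\Phi t|^{q-1}\|\nabla\Phi\|\big]+q\,\mathbb E\big[|\Phi t|^{q-2}\Phi^2\big].$$

By Hölder's inequality, $(n-1)\|\Phi t\|_q^2\le q\|\Phi t\|_q\|\nabla\Phi\|_q+q\|\Phi\|_q^2$. Hence

$$\|\Phi t\|_q\le6(q/n)\|\nabla\Phi\|_q.$$

Let $(\beta,\lambda)$ be either $(1,3\sqrt{q/n})$ or $(t,6q/n)$, and suppose first that $F$ is smooth. Write $v=ru$, where $r$ has density $nr^{n-1}$ on $[0,1]$. Applying the spherical bounds to $\Phi(u)=F(ru)$ gives $\|F(v)\beta\|_q\le\lambda\|F'(v)\|_q$. The identity $F(u)^q=\int_0^1\frac{d}{dr}[r^nF(ru)^q]\,dr$ and Hölder's inequality now give

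$$\begin{aligned}\mathbb E(F(u)\beta)^q&\le\mathbb E(F(v)\beta)^q+\frac qn\,\mathbb E\big[|F(v)\beta|^{q-1}\|F'(v)\|\big]\\&\le\Big(\lambda^q+\frac qn\lambda^{q-1}\Big)\mathbb E\|F'(v)\|^q\le(2\lambda)^q\,\mathbb E\|F'(v)\|^q.\end{aligned}$$

Mollification with a radial kernel preserves oddness and extends this inequality to our $F$. This proves (7), whose case $q=2$ bounds $\mathbb E\|g\|^2$.

For $W=Y+Z^2$, (7) gives $\mathbb EW^q\le\theta(Cq)^q$ for even $q\ge 2$. Using $e^r\le2\cosh r$ and expanding in a series, we get $\mathbb E[W^2e^{W/C'}]\le C'\theta$ for an absolute constant $C'$.

The exponent $X$ in (6) satisfies $|X|\le(L\|a\|+nL^2b)W$. Since $e^X\le1+X+X^2e^{|X|}/2$ and $nL^2b\le1$, inequality (6) follows for large $C_0$. ∎

Lemmas 1a) and 2 imply

$$\mathbb E\|x^+-x^*\|^2\le(1-2\mu\rho)\|x-x^*\|^2+3C_0nL^2\rho^2,\tag{8}$$

where $2\mu\rho\le1$ by (2) and (5). Fix $K=20C_0$.

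**Lemma 3.** *If $p\ge n$ and $f(y)\le f(x)-KpL^2\rho$, then*

$$\mathbb E\|x^+-y\|^p\le e^{-p\mu\rho/2}\|x-y\|^p.$$

*Proof.* Put $r=\|x-y\|$, so that $r\ge KpL\rho$. Since $1+t\le e^t$,

$$\frac{\|x^+-y\|^p}{r^p}\le\exp(\langle a,g\rangle+b\|g\|^2),\qquad a=-\frac{p\rho(x-y)}{r^2},\quad b=\frac{p\rho^2}{2r^2}.$$

Here $L\|a\|\le1/K$ and $nb\le\|a\|^2/2$, so (6) applies. Averaging the two bounds in Lemma 1b) gives

$$\langle\bar g,x-y\rangle\ge\mu r^2/2+\theta KpL^2\rho/4.$$

The right side of (6) is therefore at most

$$-p\mu\rho/2+\theta L^2\|a\|^2(3C_0/2-K/4)\le-p\mu\rho/2.\qquad∎$$

The last lemma shows that, once the method has reached a level, it is unlikely to rise far above it.

**Lemma 4.** *Suppose that (5) holds and $\rho_k\le\bar\rho$ for $k_0\le k<N$. Let $\tau\ge k_0$ be a stopping time, and let $\zeta$ be the first $k\ge\tau$ with $x^k\notin M$. On the event $\{\tau\le N,\ x^\tau\in M\}$, for every $t>0$,*

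$$\mathbb P\Big\{\max_{\tau\le k\le\min(\zeta,N)}f(x^k)>f(x^\tau)+KnL^2\bar\rho\,(t+1)\ \Big|\ \mathcal F_\tau\Big\}\le(3+N/n)^2e^{-t}.$$

*Proof.* Put $\sigma=n\bar\rho$ and $\lambda=1/(KL^2\sigma)$. Consider one step from $x\in M$. Let $s\ge2\sigma$ and $s'=s-\rho\theta/4$, so that $s'\ge s/2\ge\rho$. We first prove

$$\mathbb E\big[s'\exp(\lambda e_{s'}(x^+))\big]\le s\exp(\lambda e_s(x)).\tag{9}$$

Take $y$ and $d$ as in Lemma 1c). Using $y$ as a trial point in $e_{s'}(x^+)$ gives

$$\lambda(e_{s'}(x^+)-e_s(x))\le\frac{\lambda\rho\theta d^2}{8ss'}+\langle a,g\rangle+b\|g\|^2,\qquad a=-\frac{\lambda\rho(x-y)}{s'},\quad b=\frac{\lambda\rho^2}{2s'}.$$

Since $\lambda nL^2\rho\le1/K$ and $d\le2Ls$, we have

$$L\|a\|\le\frac4K,\qquad nL^2b\le\frac{\rho}{2Ks'},\qquad L^2\|a\|^2\le\frac{2\lambda\rho d^2}{Kss'},\qquad\lambda L\alpha\le\frac1K.$$

Thus (6) applies. Together with Lemma 1c), it gives

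$$\ln\mathbb E\,e^{\lambda(e_{s'}(x^+)-e_s(x))}\le\frac{\lambda\rho\theta d^2}{ss'}\Big(\frac18-\frac12+\frac{2C_0}K\Big)+\frac{\rho\theta}{s'}\cdot\frac{2+C_0/2}{K}\le\frac{\rho\theta}{8s'}.$$

The last quantity is at most $1-s'/s\le\ln(s/s')$, which proves (9).

Let $\theta_i$ be the value of $\theta$ at step $i$. For each integer $j$ with $2\le j\le3+N/n$, put

$$T_k=\frac14\sum_{\tau\le i<k}\rho_i\theta_i,\qquad s_k^j=j\sigma-T_k,\qquad X_k^j=s_k^j\exp\big(\lambda(e_{s_k^j}(x^k)-f(x^\tau))\big).$$

Stop $X^j$ when $s_k^j<2\sigma$ or $k=\min(\zeta,N)$. By (9), the stopped process is a nonnegative supermartingale. Its initial value is at most $j\sigma$, so it exceeds $2\sigma e^t$ with conditional probability at most $je^{-t}/2$.

Suppose the event in the lemma occurs at index $k$, and choose $j=2+\lceil T_k/\sigma\rceil\le3+N/n$. Then $2\sigma\le s_k^j<3\sigma$, so $X^j$ has not been stopped before $k$. Since $x^k\in Q$, we have $e_s(x^k)\ge f(x^k)-L^2s/2$. Hence $X_k^j>2\sigma e^t$. A union bound over $j$ completes the proof. ∎

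*Proof of Theorem 2.* Put $p=n+\ell$ and $\Delta=KpL^2\rho_0$, where $\rho_0=40\ell/(\mu N)$. Then $\ell\ge2$, $N\le e^p$ and $e^{-p}\le n/N$. For large $C$, assumption 2) ensures (5), as well as

$$2\Delta\le c,\qquad KnL^2\rho_0(3\ell+1)\le c.$$

In particular, all iterates lie in $Q$. Let $\zeta$ be the first exit time from $M$. Lemma 4 with $\tau=0$ and $t=3\ell$ gives

$$\mathbb P\{\zeta\le N\}\le4n/N.\tag{10}$$

*Step 1: approaching a low level set.* Let $S=\{f\le f^*+\Delta\}$. Choose $y^*\in S$ farthest from $x^*$, and put $R=\|y^*-x^*\|$. By (3),

$$R\ge\Delta/L\ge nL\rho_0\ge e^{-\ell}L/\mu.$$

If $x^k\in S$, then $\|x^{k+1}-x^*\|\le2R$. If $x^k\in M\setminus S$, Lemma 3 applies with $y=x^*$. Thus $a_k=\mathbb E[\|x^k-x^*\|^p;\zeta>k]$ satisfies

$$a_{k+1}\le e^{-p\mu\rho_k/2}a_k+(2R)^p.$$

For $k_1=\lceil3N/4\rceil$ we have $\mu\sum_{k<k_1}\rho_k\ge20\ell$. Therefore

$$a_{k_1}^{1/p}\le e^{-10\ell}L/\mu+2RN^{1/p}\le7R.$$

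*Step 2: reaching a low value near the end.* Let $H$ be the event that $\zeta>N$ and $f(x^k)>f^*+2\Delta$ for all $k_1\le k<N$. Above this level, Lemma 3 applies both with $y=x^*$ and with $y=y^*$. The interval contains at least $N/5$ steps, each with $\rho_k\ge40/(\mu N)$. Hence

$$\big(\mathbb E[\|x^N-y\|^p;H]\big)^{1/p}\le8Re^{-4},\qquad y\in\{x^*,y^*\}.$$

But $R\le\|x^N-x^*\|+\|x^N-y^*\|$. Minkowski's inequality gives $\mathbb P(H)^{1/p}\le16e^{-4}<e^{-1}$, so $\mathbb P(H)\le n/N$.

*Step 3: staying at a low value.* Let $\tau$ be the first $k\ge k_1$ with $f(x^k)\le f^*+2\Delta$. Apply Lemma 4 with $\bar\rho=160/(\mu N)$ and $t=3\ell$. Together with (10) and Step 2, it shows that

$$f(x^N)-f^*\le2\Delta+\frac{160KnL^2(3\ell+1)}{\mu N}$$

with probability at least $1-9n/N$. The gap never exceeds $L^2/\mu$, so the bound on its expectation follows.

*Step 4: the distance.* Put $B=4C_0nL^2/\mu$ and $b_k=\mathbb E[\|x^k-x^*\|^2;\zeta>k]$. By (8),

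$$b_{k+1}\le(1-2\mu\rho_k)b_k+\mu B\rho_k^2.\tag{11}$$

Since $1/\rho_{k+1}\le1/\rho_k+\mu$, we have $\rho_{k+1}\ge\rho_k(1-\mu\rho_k)$. Consequently,

$$b_{k+1}-B\rho_{k+1}\le(1-2\mu\rho_k)(b_k-B\rho_k).\tag{12}$$

Thus $b_N\le B\rho_N+e^{-40\ell}L^2/\mu^2$. By (2) and (10), the event $\{\zeta\le N\}$ adds at most $4nL^2/(\mu^2N)$. ∎

*Proof of Theorem 3.* For all large $k$, condition (5) holds and $x^k\in Q$. Let $\nu$ be a stopping time in this range. Suppose that $p\ge n$ and $\Delta\ge KpL^2\rho_k$ for $\nu\le k<\nu+j$. A point of $M$ with gap above $\Delta$ is at distance at least $\Delta/L$ from $x^*$. Lemma 3 and Markov's inequality therefore give

$$\mathbb P\{x^k\in M,\ f(x^k)>f^*+\Delta\text{ for all }\nu\le k\le\nu+j\mid\mathcal F_\nu\}\le\Big[\frac{L^2}{\mu\Delta}\exp\Big(-\frac\mu2\sum_{k=\nu}^{\nu+j-1}\rho_k\Big)\Big]^p.\tag{13}$$

Let $\tau$ be the first $k\ge\nu$ with $f(x^k)\le f(x^0)+c/2$. If $\Delta\le c/2$ and the event in (13) fails, then $\tau\le\nu+j+1$, because an exit from $M$ is followed by a return to $x^0$. In what follows, $N$ is large.

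1\) Take $\nu=\lceil\sqrt N\rceil$, $j=N-1-\nu$, $\Delta=c/2$ and $p=16n$. By (13), $\mathbb P\{\tau>N\}=O(N^{-4})$. Lemma 4 with $\bar\rho=1/(\mu\sqrt N)$ and $t=6\ln N$ then gives $\mathbb P\{x^N\notin M\}=O(N^{-4})$.

By (8), the sequence $b_k=\mathbb E\|x^k-x^*\|^2$ therefore satisfies (11) and (12) for large $k$. Hence $b_k\le B\rho_k+O(k^{-2})$.

2\) For $N/4\le k\le N$,

$$\frac{15\ln N}{\mu N}\le\rho_k\le\bar\rho:=\frac{64\ln N}{\mu N}.$$

Take $\nu=\lceil N/4\rceil$, $j=\lfloor N/4\rfloor$, $p=4n$, $\Delta=KpL^2\bar\rho$ and $t=5\ln N$. The bounds in (13) and Lemma 4 are then at most $N^{-2}$. We obtain the following statements in turn, discarding probability at most $N^{-2}$ each time.

- By (13), $\tau\le\nu+j+1$.
- By Lemma 4, the iterates stay in $M$ from $\tau$ to $N$.
- By (13) started at $\tau$, the level $f^*+\Delta$ is reached during $[\tau,\tau+j]\subset[\tau,N]$.
- By Lemma 4 started at the first such visit, $f(x^N)\le f^*+\Delta+KnL^2\bar\rho(t+1)$.

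The last two statements give the claimed bounds. The versions in expectation and almost surely follow from (2) and the Borel–Cantelli lemma. ∎

**Nurminskii's Scheme in High Dimension: Lower Bounds.** We now apply the scheme to example (1). Large steps keep the iterates away from the flat region $\|y\|\le\varepsilon$, while small steps cross that region too slowly.

**Theorem 4.** *There are absolute constants $\kappa\in(0,1)$ and $n_0$ with the following property. Suppose that:*

*1) $n\ge n_0$, $20n\le N\le e^{\kappa n}$, $L,\mu>0$ and $c=L^2/(50\mu)$;*

*2) $\rho_0\ge\dots\ge\rho_{N-1}>0$ and $0<\alpha_k\le\kappa L\min\{n\rho_k,1/\mu\}$.*

*Then, for each of the inequalities*

$$\min_{k\le N}\|x^k-x^*\|^2\ge\frac{\kappa nL^2}{\mu^2N},\qquad\min_{k\le N}f(x^k)-f^*\ge\frac{\kappa nL^2\ln(N/n)}{\mu N},$$

*there are $x^0$ and a locally Lipschitz function $f$, strongly quasiconvex with modulus $\mu$ and $L$-Lipschitz on $Q$, for which that inequality holds with probability at least $1/2$.*

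*If, in addition, $\rho_k=A/(\mu(k+1))$ with $A\ge1$, the same is true of*

$$\min_{k\le N}f(x^k)-f^*\ge\frac{\kappa L^2}{\mu}\Big(\frac nN\Big)^{1-1/(24A+1)}.$$

**Remark.** Under assumption 1), Theorem 2 applies as soon as $N/n$ exceeds an absolute constant, and $\ell\le n$. Its steps are nonincreasing, and its radii may be chosen as in 2). In this range, the optimal worst-case mean squared error and expected gap, over parameters satisfying 2), are therefore

$$\Theta\Big(\frac{nL^2}{\mu^2N}\Big)\qquad\text{and}\qquad\Theta\Big(\frac{nL^2\ln(N/n)}{\mu N}\Big).$$

The proof uses negative moments.

**Lemma 5.** *There is an absolute constant $\gamma_0\in(0,1/128]$ with the following property. Let $t$ be a coordinate of a uniform unit vector in $\mathbb R^d$, and let $p$ be an integer with $1\le p\le\gamma_0d$. Then $\mathbb E(1-t^2)^{-p}\le1+4p/d$. Moreover, for $a\le1$ and $b\in\mathbb R$, the variable $G=1-t^2+(at+b)^2$ satisfies*

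$$\mathbb EG^{-p}\le1+\frac{4p}d\min\{1,1-a\}-\gamma_0\min\{1,pb^2\}.$$

*Proof.* The density of $t$ is proportional to $(1-t^2)^{(d-3)/2}$. For integers $1\le q\le d/8$, the beta integral gives

$$\mathbb E(1-t^2)^{-q}=\prod_{i=1}^q\frac{d-2i}{d-2i-1}\le1+\frac{4q}d,\qquad\mathbb E[t^{2j}(1-t^2)^{-q}]\le Cd^{-j}\quad(j=1,2).$$

Always $G\ge1-t^2$. When $abt\ge0$, also $G\ge(1-t^2)(1+b^2)$. By the symmetry of $t$,

$$\mathbb EG^{-p}\le\Big(1+\frac{4p}d\Big)\frac{1+(1+b^2)^{-p}}2\le1+\frac{4p}d-\frac14\min\{1,pb^2\}.\tag{14}$$

This settles the case $a\le0$.

For $0<a\le1$, put $X=G-1=b^2+2abt-(1-a^2)t^2$. Taylor's formula gives $G^{-p}\le1-pX+p^2X^2(1-t^2)^{-p-2}$. Hence, for an absolute constant $C_1\ge1$,

$$\mathbb EG^{-p}\le1-pb^2+(1-a^2)\frac pd+C_1p^2\Big(b^4+\frac{b^2}d+\frac{1-a^2}{d^2}\Big).$$

Take $\gamma_0=1/(128C_1)$. If $pb^2\le1/(4C_1)$, the right side is at most $1-pb^2/2+4(1-a)p/d$. Otherwise (14) is at most $1-\frac18\min\{1,pb^2\}$. ∎

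*Proof of Theorem 4.* The rescaling $f\mapsto\mu s^2f(\cdot/s)$, with $s=L/(5\mu)$, reduces the problem to $\mu=1$, $L=5$ and $c=1/2$. Put

$$\gamma=\gamma_0/48,\qquad p=\lfloor\gamma n\rfloor,\qquad\eta=\sqrt{\gamma/7200},\qquad h_k=\min\{n\rho_k,1\}.$$

For large $n_0$ and small $\kappa$, we have $p/n\ge3600\eta^2$ and $\alpha_k\le\eta h_k$.

Fix $h\in(0,1]$, and let $m$ be the number of indices $k<N$ with $h_k\ge h$. We shall choose $h$ so that

$$e^{-24\Lambda}\ge4h,\qquad\text{where }\Lambda=\sum_{m\le k<N}\rho_k.\tag{15}$$

Take $f=f_\varepsilon$ with $\varepsilon=\eta h$. Let the blocks $y$ and $z$ have dimensions $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, both at least $n/3$, and let $\|y^0\|=\|z^0\|=1$. Then $x^*=0$, $f^*=0$ and $Q\subset B_2(0)$, so $f$ is $5$-Lipschitz on $Q$.

*One step.* Write $u=(u_y,u_z)$. If $\|x\|\ge\varepsilon+\alpha$, then $f=\max\{\|y\|,\varepsilon\}+\|x\|^2$ on $B_\alpha(x)$. A step without a reset is then

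$$x^+=x-n\rho\,(D+2\langle x,u\rangle)\,u,$$

where $D$ depends on $u$ only through $u_y$.

Given $u_y$, the direction of $u_z$ is uniform. If $t$ is the cosine of its angle with $z$, then $\|z^+\|^2/\|z\|^2$ is the variable $G$ of Lemma 5, with

$$a=1-2n\rho\|u_z\|^2,\qquad b=-n\rho\|u_z\|\,(D+2\langle y,u_y\rangle)/\|z\|.$$

In particular,

$$\mathbb E\|z^+\|^{-2p}\le(1+24p\rho)\|z\|^{-2p}.\tag{16}$$

In either block, the component orthogonal to the direction of the step is unchanged. By the first bound of Lemma 5, a step therefore at most doubles the expected $(-2p)$-th power of that block's norm.

*Large steps.* Let $k<m$ and $\|y\|\ge2\eta h_k$, and put $\hat y=y/\|y\|$. Then $\|y\pm\alpha u_y\|\ge\varepsilon$, so

$$D=\omega\langle\hat y,u_y\rangle,\qquad\omega=\frac{2\|y\|}{\|y+\alpha u_y\|+\|y-\alpha u_y\|}\ge\frac23.$$

For large $n$, the event

$$E=\{\|u_y\|^2\ge1/4,\ \|u_z\|^2\ge1/4,\ n\langle\hat y,u_y\rangle^2\ge1/4\}$$

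has probability at least $1/2$. Indeed, the first two quantities tend to $1/2$ in probability, and $\sqrt n\langle\hat y,u_y\rangle$ tends to a standard normal variable.

Suppose that $\|z\|\le4\eta\sqrt{h_k}$. On $E$ we have $b^2\ge h_k^2/(36n\|z\|^2)$, and hence $pb^2\ge h_k$. Since always $\min\{1,1-a\}\le2h_k$, Lemma 5 gives

$$\mathbb E\|z^+\|^{-2p}\le(1+24\gamma h_k-\gamma_0h_k/2)\|z\|^{-2p}=\|z\|^{-2p}.\tag{17}$$

Next suppose that $\|y\|\le4\eta h_k$, with no upper bound on $\|z\|$. Now let $t$ be the cosine of the angle between $y$ and $u_y$. Then $\|y^+\|^2/\|y\|^2=G=1-t^2+(at+b)^2$, with

$$a=1-n\rho\|u_y\|^2(2+\omega/\|y\|),\qquad b=-2n\rho\|u_y\|\langle z,u_z\rangle/\|y\|.$$

The quantities $a,b$ and the event $E$ depend only on $u_z$ and $|t|$. Thus $E\cap\{abt\ge0\}$ has probability at least $1/4$. On this event,

$$|a|\ge\frac1{24\eta}-1\ge\frac1{30\eta},\qquad(at+b)^2\ge\frac1{3600\eta^2n}\ge\frac1p.$$

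There $G^{-p}\le\frac12(1-t^2)^{-p}\le(1-t^2)^{-p}-\frac12$, while elsewhere $G^{-p}\le(1-t^2)^{-p}$. Consequently,

$$\mathbb E\|y^+\|^{-2p}\le(1+12\gamma-1/8)\|y\|^{-2p}\le\|y\|^{-2p}.\tag{18}$$

Put $H_k=h_k$ for $k<m$ and $H_m=h$. This sequence is nonincreasing. Define

$$V_k=\Big(\frac{2\eta H_k}{\|y^k\|}\Big)^{2p}+\Big(\frac{2\eta\sqrt{H_k}}{\|z^k\|}\Big)^{2p}.$$

Suppose that $k<m$ and $V_k\le1$. In a step without a reset, a summand of size at least $4^{-p}$ does not increase in conditional expectation, by (17) and (18). A smaller summand at most doubles in conditional expectation. Initially, and after a reset, each summand is at most $4^{-p}$. Hence

$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k+4\cdot4^{-p}.$$

Stopping when $V_k>1$ and using Markov's inequality, we find that $V_k\le1$ for all $k\le m$, except with probability at most $6N4^{-p}$. In that case $\|z^k\|\ge2\eta\sqrt h$ for all $k\le m$.

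*Small steps.* For $m\le k\le N$, put

$$r_k=\eta\sqrt h\,\exp\Big(-12\sum_{m\le j<k}\rho_j\Big),\qquad U_k=(r_k/\|z^k\|)^{2p}.$$

On the event just obtained, $U_m\le4^{-p}$. By (15), $r_k\ge2\eta h\ge\varepsilon+\alpha_k$ for $m\le k<N$, so (16) applies while $U_k\le1$. Allowing for a reset, we get $\mathbb E[U_{k+1}\mid\mathcal F_k]\le U_k+4^{-p}$. The same stopping argument discards probability at most $2N4^{-p}$.

For small $\kappa$ and large $n_0$, we have $8N4^{-p}\le1/2$. Thus, with probability at least $1/2$, $\|z^k\|\ge r_N\ge\varepsilon$ for every $k\le N$. This gives

$$\|x^k\|^2\ge\eta^2he^{-24\Lambda},\qquad f(x^k)\ge\eta h\qquad(k\le N).\tag{19}$$

*Choice of $h$.* Always $\Lambda\le Nh/n$. For $h=n/(48N)$ we have $24\Lambda\le1/2$, so (15) holds and (19) gives the distance bound.

For $h=n\ell/(48N)$ we have $24\Lambda\le\ell/2$. Condition (15) follows from $e^{-\ell/2}\ge\ell e^{-\ell}/12$, and (19) gives the bound on the gap.

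Finally, let $\rho_k=A/(k+1)$. Put $\beta=1/(24A+1)$ and $h=e^{-(1-\beta)\ell}/4$. Then

$$\Lambda=A\sum_{An/h<j\le N}\frac1j\le A\max\Big\{0,\ln\frac{2Nh}{An}\Big\}\le A\beta\ell.$$

Since $24A\beta=1-\beta$, condition (15) holds. The last claim follows from (19). ∎

**Conclusion.** For locally Lipschitz strongly quasiconvex functions, suitable parameters improve the mean squared error of Nurminskii's method from $O(k^{-1/2})$ to $O(n/k)$. With a logarithmic increase of the steps, the optimality gap of the last iterate is $O(n\ln^2k/k)$.

For a prescribed horizon, large $n$ and $Cn\le N\le e^{\kappa n}$, the best worst-case gap over nonincreasing steps and small radii has exact order $nL^2\ln(N/n)/(\mu N)$.

The lower bounds concern scheme (4) only, and we do not determine its exact rate for fixed $n$ as $N\to\infty$. In that regime other methods can be faster; for convex functions, linear convergence is known [14].
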